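# Policy Iteration Need Not Converge Linearly in Continuous-Time Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-loop algorithms for robust Markov decision processes (RMDPs) depend on finding the worst-case dynamics quickly. In continuous time, linear convergence of this inner loop has been obtained by assuming a Polyak–Łojasiewicz (PL) condition. We show that, when the adversary acts on the diffusion, rectangularity and uniformly elliptic noise cannot replace this assumption, even if gradient steps are replaced by exact greedy steps. We construct a problem driven by a four-dimensional uniformly elliptic diffusion, with bounded costs, on which Howard's policy iteration has regret $\Omega(k^{-130})$ after $k$ iterations. For every $N$, we also construct a smooth problem with the same bounds on which halving the regret takes $\Omega(N)$ iterations. A complementary upper bound shows that polynomial decay is the correct worst-case order. For gradient ascent with short steps, a scalar example requires $\Omega(\varepsilon^{-\gamma})$ iterations for every $\gamma$ below the ratio of the largest to the smallest volatility.

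## 1 Introduction

An RMDP evaluates a policy under the least favourable dynamics in an uncertainty set (Nilim and El Ghaoui, 2005; Wiesemann et al., 2013). If the set is rectangular, this inner problem is itself a control problem, played by an adversary. Double-loop algorithms solve it after every policy update.

Veeravalli, Bossens and Nitanda (2026) extended this approach to continuous time, with an adversary that may change both the drift and the diffusion. Their Theorem 9 solves the inner problem in $O(\log(1/\varepsilon))$ steps, and their Theorem 10 deduces a total of $O(\log^2(1/\varepsilon))$ gradient evaluations. Both assume a PL condition, which the authors support through a distribution mismatch coefficient of the discretised model.

One would like to remove this assumption. The natural setting has a convex rectangular uncertainty set, a uniform initial state, and noise that cannot be switched off. One may also allow the adversary to take fully greedy steps. This gives policy iteration, which converges geometrically when only the drift is controlled (Kerimkulov et al., 2020).

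We show that this improvement is impossible when the diffusion is uncertain. Our contributions are as follows.

- **A lower bound for policy iteration.** For every $N$, there is an instance on which each iteration removes exactly $1/(N-1)$ of the initial regret (Theorem 1). The initial regret is only polynomially small in $N$. This yields a single instance on which convergence is no faster than polynomial (Theorem 2). Neither result depends on tie-breaking.
- **Stability.** The slowdown persists for smooth data and approximately greedy steps (Theorem 3).
- **The worst-case order.** Standard occupation estimates give a polynomial upper bound on a class containing these instances (Theorem 4).
- **A lower bound for short steps.** The exponent of $1/\varepsilon$ for projected gradient ascent grows at least linearly with the volatility ratio (Theorem 5).

## 2 Related work

### 2.1 Policy iteration and policy gradient

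Policy iteration (Howard, 1960) is Newton's method for the Bellman equation (Puterman and Brumelle, 1979). It is also the large-step limit of policy mirror descent (Xiao, 2022).

For diffusions, Puterman (1981) studied its convergence, and Kerimkulov et al. (2020) obtained a geometric rate for drift control. Entropy-regularised versions were analysed by Huang et al. (2022), Ma et al. (2024) and Tran et al. (2024). The last two also treat scalar and weakly controlled diffusion coefficients, respectively. Two recent preprints, arXiv:2612.40236 and arXiv:2612.43583, study convergence with controlled diffusion. Smears and Süli (2014) prove superlinear convergence for discretised equations under a Cordes condition.

The lower bounds that we know of concern finite MDPs (Fearnley, 2010) or discretised obstacle problems (see Bokanowski et al., 2009). They do not give uniformly elliptic problems in a fixed dimension. To our knowledge, Theorem 2 is the first such problem on which policy iteration fails to converge linearly.

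For policy gradient, linear rates are known for linear-quadratic problems (Giegrich et al., 2022). They are also known when the Hamiltonian is strongly concave and the iterates are uniformly smooth, under a further non-degeneracy assumption (Zhou and Lu, 2023). Kitamura et al. (2026) give counterexamples to gradient dominance for the outer problem of finite RMDPs. Our examples concern the rectangular inner problem.

### 2.2 Laminates and rough coefficients

We turn finite trees of matrices into functions by convex integration, following Müller and Šverák (2003), Conti et al. (2005) and Astala et al. (2008). The staircase in Theorem 5 is of this classical kind. Related examples appear in Armstrong et al. (2012) and, for scalar parabolic equations, in Dong and Li (2026).

The non-uniqueness examples of Nadirashvili (1997) and Safonov (1999) suggested that decisions on very small sets could govern the whole process. The new ingredients here are Lemmas 2 and 3, which laminate an entire trajectory of policy iteration at once.

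## 3 Preliminaries

### 3.1 General notations

Let $\mathbb T^d$ be the unit torus and $Q=(0,1)\times\mathbb T^d$. The space $W^{1,2}_\infty$ consists of continuous functions on $\bar Q$ with bounded weak derivatives $\partial_tV$ and $\nabla^2V$. We write

$$DV=(\partial_tV,\partial_{11}V,\dots,\partial_{dd}V),\qquad L_aV=\partial_tV+\sum_{i=1}^d a_i\,\partial_{ii}V .$$

The constant $C$ may change between occurrences. It depends at most on $d$ and the ellipticity bound $K$.

### 3.2 The inner problem

The agent's policy is fixed and absorbed into the coefficients. At each $(t,x)$ the adversary has finitely many actions $j$, with measurable data

$$a_j(t,x)\in[1/K,K]^d,\qquad r_j(t,x)\in[-1,1].$$

A feedback $\xi(t,x)$ is a probability vector on these actions, and $a_\xi,r_\xi$ are the corresponding averages. The uncertainty set is therefore convex and rectangular. The dynamics and the cost are

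$$dX^i_t=\sqrt{2a_{\xi,i}(t,X_t)}\,dW^i_t,\qquad dY_t=r_\xi(t,X_t)\,dt,\qquad J(\xi)=\mathbf E[Y_1],$$

where $X_0$ is uniform and $Y_0=0$. The coordinate $Y$ only accumulates the cost. The ratio of the largest to the smallest volatility is at most $K$.

We call $\xi$ *regular* if

$$L_{a_\xi}V+r_\xi=0\ \text{ a.e.},\qquad V(1,\cdot)=0 \tag{1}$$

has a solution $V^\xi\in W^{1,2}_\infty$. By the Itô–Krylov formula, $J(\xi)=\int V^\xi(0,x)\,dx$ for every weak solution of the SDE. The adversary maximises $J$ over regular feedbacks, and its regret is $\Delta(\xi)=\sup J-J(\xi)$.

### 3.3 Policy iteration

The advantage of action $j$ at a function $V$ is $H_j[V]=L_{a_j}V+r_j$. Policy iteration chooses $\xi_{k+1}$ supported, almost everywhere, on

$$\arg\max_j H_j[V^{\xi_k}] .$$

A step is *$\theta$-greedy* if it uses only actions whose advantage is within $\theta$ of the maximum.

### 3.4 Standard estimates

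We use two classical facts (Krylov, 1980, 1996).

1. **Krylov's estimate.** Let $w\in W^{1,2}_\infty$ satisfy $w(1,\cdot)=0$ and $L_aw\ge-f$ a.e., where $f\ge0$ and $a$ is measurable with values in $[1/K,K]^d$. Then $\sup w\le C\|f\|_{L^{d+1}(Q)}$. In particular, (1) has at most one solution.
2. **Schauder theory.** Smooth feedbacks with smooth data have classical value functions. If $L_aw=0$ on an open set where $a$ is smooth, then on each compact subset $|Dw|$ is at most a constant times $\sup|w|$. This constant depends on $a$ and on the two sets.

## 4 Construction of slow trajectories

We will build functions $V_0,\dots,V_{N-1}$ such that $V_n$ is the value of action $n$ and action $n-1$ is greedy for $V_n$. All of them lie in the span of four functions, so the dimension does not grow with $N$.

### 4.1 Laminates

Let $\mathcal V$ be a finite-dimensional normed space. A *state* is a vector $z=(z_0,\dots,z_d)\in\mathcal V^{d+1}$.

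**Definition 1 (Laminate).** A *split* writes a state as a convex combination of states that differ from it only in one common entry. A *laminate* is a finite tree of splits.

**Lemma 1 (Realisation).** *Consider a laminate with root $(v,0,\dots,0)$ and leaves $z^\ell$. Let $I=(t_0,t_1)$ and $\delta>0$. There are a $\mathcal V$-valued function $U\in W^{1,2}_\infty(I\times\mathbb T^d)$ and disjoint open sets $\Omega_\ell$, covering $I\times\mathbb T^d$ up to a null set, such that:*

1. *$U(t_1,\cdot)=0$ and $U(t_0,\cdot)=-|I|\,v$;*
2. *on $\Omega_\ell$, the function $U$ is smooth, $\|DU-z^\ell\|\le\delta$, and its mixed spatial second derivatives have norm at most $\delta$.*

**Proof:** This is standard convex integration. A proof is given in Appendix A.1. $\square$

### 4.2 Advantage sequences

Fix $N\ge4$ and consider sequences indexed by $n\in\{0,\dots,N\}$, with the supremum norm. Let $\chi_j$ be the indicator of the integers with the same parity as $j$. Until Section 5.4, we take

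$$\mathcal V=\operatorname{span}\{\chi_0n,\ \chi_0n^2,\ \chi_1n,\ \chi_1n^2\}.$$

Linear functionals on $\mathcal V$ are extended to $\mathcal V+\mathbb R$ by letting them vanish on constants.

**Definition 2 (Slow family).** Sequences $P_0,\dots,P_{N-1}\in\mathcal V+\mathbb R$ form a *slow family* if $P_j(j)=0$ for every $j$ and, for every $n$, the unique maximiser of $j\mapsto P_j(n)$ is $(n-1)^+$.

The number $P_j(n)$ will be the advantage of action $j$ at $V_n$. Ellipticity will impose one linear normalisation on these sequences, and we cannot choose which. The next lemma handles every such normalisation. It uses a large signal that alternates with the parity of $n$, so that each greedy action exploits a signal that has disappeared by the next evaluation.

**Lemma 2 (Slow families for every normalisation).** *Let $c\in\mathcal V$ have all its increments in $[1/2,3/2]$, and let $e$ be a linear functional with $e(c)=1$. There is a slow family with $1/7\le e(P_j)\le2$ and $\|P_j\|\le CN^4$ for all $j$.*

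**Proof:**

**Step 1: Signals.** For each parity, choose a non-zero affine function $u_j$ such that

$$\zeta_j(n)=\chi_j(n)\,n\,u_j(n)\qquad\text{satisfies}\qquad e(\zeta_j)=0 .$$

Both $u_j$ and $\zeta_j$ depend only on the parity of $j$. Scale so that $\max\{|u_j'|,\min_{[1,N]}|u_j|\}=1$. Then $\|\zeta_j\|\le N^2$.

Call $j$ *exceptional* if $j=0$ or $|u_j(j)|<1$, and *ordinary* otherwise. A positive exceptional index forces $|u_j'|=1$. Hence each parity has at most one such index. For ordinary $j$ we have $|\zeta_j(j)|\ge j$ and

$$|\zeta_j(1)|\le|u_j(j)|+j-1\le|\zeta_j(j)|.$$

When $j+1$ is ordinary, put $G_j=\zeta_{j+1}/\zeta_{j+1}(j+1)-1$. Then $\|G_j\|\le 1+N^2/(j+1)$, and

$$e(G_j)=0,\qquad G_j(j+1)=0,\qquad G_j(1)\le0,\qquad G_j(n)=-1\ \text{ if } n=0\text{ or }\chi_j(n)=1. \tag{2}$$

**Step 2: Exceptional indices.** We construct a sequence $B_j\in\mathcal V+\mathbb R$ for each exceptional $j<N$. Writing $\mathcal B$ for the set of these sequences, we require $\|B_j\|\le CN^2$ and

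$$B_j(j)=0,\qquad B_j(0)\le0,\qquad B_j(j+1)=\max_{B\in\mathcal B}B(j+1),\qquad \tfrac16\le e(B_j)\le1. \tag{3}$$

Suppose first that no two positive exceptional indices are consecutive. Take $B_0=c$ and $B_j=c+c(j)G_j$ for $j\ge1$. Then (3) follows from (2), because any other positive exceptional index has the parity of $j+1$.

Otherwise the exceptional indices are $0$, $j$ and $j+1$ for some $j\ge1$. Put $\alpha=e(\chi_jc)$ and $\beta=e(\chi_{j+1}c)=1-\alpha$. If $j+1=N$, omit $B_{j+1}$ and the comparison at $j+2$ below.

If $\beta\ge1/2$, take

$$B_0=B_j=\chi_{j+1}c/\beta,\qquad B_{j+1}=B_0+B_0(j+1)\,G_{j+1}.$$

Again (3) follows from (2).

If $\alpha>1/2$, take

$$B_0=B_{j+1}=\frac{\chi_jc}{\alpha},\qquad B_j=\frac{F}{6e(F)},\qquad F=\frac{\chi_jc}{c(j)}+\frac{\chi_{j+1}c}{c(j+1)}-1 .$$

Here

$$e(F)=\frac1{c(j+1)}+\alpha\,\frac{c(j+1)-c(j)}{c(j)c(j+1)}\ \ge\ \max\Big\{\frac1{c(j+1)},\ \frac{\alpha}{2c(j)c(j+1)}\Big\}.$$

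The first lower bound gives $\|B_j\|\le CN^2$. We have $F(j)=F(j+1)=0$ and $F(0),F(1)\le0$, which settles the comparisons at $1$ and $j+1$. Finally, $F(j+2)\le3/c(j)$, so the second lower bound gives

$$B_j(j+2)\le c(j+1)/\alpha\le B_0(j+2).$$

This proves (3) in all cases.

**Step 3: Ordinary indices.** For ordinary $j<N$, let $B_j$ be a member of $\mathcal B$ that is largest at $j+1$, and set $\mu_j=B_j(j)/\zeta_j(j)$. For exceptional $j$, set $\mu_j=0$. With $M=\max_{B\in\mathcal B}\|B\|$, we have $|\mu_j|\le M$. Define

$$\tilde P_j=B_j-\mu_j\zeta_j+M\operatorname{sgn}\big(\zeta_{j+1}(j+1)\big)\,\zeta_{j+1}.$$

Then $\tilde P_j(j)=0$, $\tilde P_j(0)\le0$ and $e(\tilde P_j)=e(B_j)$. The two signals have disjoint supports, so

$$\tilde P_j(n)\le\max_{B\in\mathcal B}B(n)+M|\zeta_n(n)|,$$

with equality when $n=j+1$. Thus $(n-1)^+$ maximises $j\mapsto\tilde P_j(n)$.

**Step 4: Removing ties.** Put $P_j(n)=\tilde P_j(n)-\tau(n-j)(n-j-2)$. The product $(n-j)(n-j-2)$ equals $-1$ at $n=j+1$ and is non-negative at all other integers. At $n=0$ it vanishes only for $j=0$. For small $\tau>0$, the $P_j$ therefore form a slow family with the stated bounds. $\square$

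### 4.3 Realising the advantages with bounded ellipticity

At a state $z$, an action can produce the sequence $z_0+\sum_ia_iz_i$, up to a constant, only for $a\in[1/K,K]^4$. We now refine the states until this restriction reduces to the single normalisation of Lemma 2. Only $O(\log N)$ rounds are needed, which keeps the cost polynomial.

**Lemma 3 (Cone refinement).** *There are absolute constants $K,C$ with the following property. For every $N\ge4$, there is a laminate in $\mathcal V^5$ with root $(n,0,0,0,0)$ whose states have norm at most $CN^{130}$. At each leaf $z$, the entries $z_1,\dots,z_4$ form a basis of $\mathcal V$, and one of the following holds.*

- *Passive leaf: $z_0+\sum_ia_iz_i=0$ for some $a\in[2/K,K/2]^4$.*
- *Active leaf: there are a slow family $(R_j)$ and vectors $a_j\in[2/K,K/2]^4$ with $z_0+\sum_ia_{j,i}z_i=R_j-R_j(0)$ for all $j$.*

**Proof:** For a basis $b=(b_1,\dots,b_4)$ of $\mathcal V$, write $\bar b=\sum_lb_l$. A *frame state* for $b$ has the entries $b_1,\dots,b_4,\bar b$ in some order. Any four of them form a basis.

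**Step 1: Boosting an entry.** Let $g=\sum_{l=0}^4\alpha_lz_l$ with every $\alpha_l>0$. The identity

$$z_i=\frac1{1+\alpha_i}(z_i+g)+\frac{\alpha_i}{1+\alpha_i}\Big(z_i-\frac g{\alpha_i}\Big)$$

defines a split. We continue with the first child and make the second a leaf. The entries of this leaf satisfy the linear relation with coefficients $\alpha$, so it is passive with $a_l=\alpha_l/\alpha_0$.

In every use below, the four unchanged entries form a basis. Since all $\alpha_l$ are non-zero, any four entries of the leaf then form a basis.

**Step 2: Restoring a frame.** Let $m$ be a basis. Suppose the entries are, in some order,

$$s_1m_1,\ \dots,\ s_4m_4,\ \sum_lt_lm_l,\qquad s_l\in\{1,8\},\quad t_l\in\{0,\tfrac17,\tfrac87\}.$$

Five boosts produce a frame state for

$$b_l=8m_l+\bar m/7,\qquad \bar b=\tfrac{60}7\bar m .$$

First boost the last entry to $\frac{60}7\bar m$. The increment is that entry plus $\sum_l(\frac{60}7-2t_l)m_l$, which is a strictly positive combination of all five entries.

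Then boost $s_lm_l$ to $b_l$ for $l=1,\dots,4$. The increment is $(8-s_l)m_l+\bar m/7$. This is allowed because, at each stage, $\bar m$ is a strictly positive combination of the five entries. To see this, divide each of the first four by its current factor, $s_l$ or $8$, and sum them with the last.

The vectors $\alpha$ used here belong to a finite list that depends on neither $m$ nor $N$. This fixes an absolute $K$ for the passive leaves. We take $K\ge60$.

**Step 3: The first frame.** Put

$$\phi_1=\frac{\chi_0n}{12N},\qquad\phi_2=\frac{\chi_0n^2}{12N^2},\qquad\phi_3=\frac{\chi_1n^2}{12N^2}.$$

For $i=1,2,3$ in turn, split entry $i$ into $\pm\phi_i$. On each of the eight branches, apply Step 2 to $m=(\pm\phi_1,\pm\phi_2,\pm\phi_3,n)$. This gives a frame $b^0$ with $\bar b^0=\frac{60}7c$, where $c=\bar m$ has increments in $[1/2,3/2]$.

Each parity class contains two points of $[N/4,N]$ at distance at least $N/4$. Interpolating at these points shows that the coordinates of any $P\in\mathcal V$ in the basis $b^0$ are bounded by $C\|P\|$.

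**Step 4: One round.** In a frame state, split the entry $\bar b$ as

$$\bar b=\frac14\sum_{i=1}^4(8b_i-\bar b).$$

In child $i$, put $m_i=b_i-\bar b/8$ and $m_l=b_l$ for $l\ne i$. Its entries are $8m_i$, the other three $m_l$, and $b_i=m_i+\bar m/7$. Step 2 gives the frame

$$b_l'=8b_l+\big(\tfrac18-\mathbf 1_{l=i}\big)\bar b,\qquad\bar b'=\tfrac{15}2\,\bar b. \tag{4}$$

Let $(e_l)$ and $(e_l')$ be the dual bases of $b$ and $b'$. Since $e_l-e_1$ annihilates $\bar b$, equation (4) gives

$$e_l'-e_1'=(e_l-e_1)/8 .$$

After $q$ rounds, every frame therefore satisfies $\bar b=Sc$ with $S=\frac{60}7(\frac{15}2)^q$, and

$$S\,|e_l(P)-e_1(P)|\le C\big(\tfrac{15}{16}\big)^q\|P\|\qquad(P\in\mathcal V+\mathbb R). \tag{5}$$

Iterating (4) also gives $b_l=8^qb_l^0+\kappa_l\bar b^0$ with $|\kappa_l|\le2\cdot8^q$. Hence all states have norm at most $C8^qN$.

**Step 5: Active leaves.** At a final frame, apply Lemma 2 to $c$ and $e=Se_1$, and put $R_j=14SP_j$. Fix $j$ and let $\beta_l=e_l(R_j)$. Then $\beta_1\in[2,28]$.

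By (5), we can choose $q$ with $(16/15)^q\le CN^4$ such that $|\beta_l-\beta_1|\le1/4$ for all leaves, all $j$ and all $l$. For every real $s$,

$$R_j-R_j(0)=\sum_l(\beta_l-s)\,b_l+s\,\bar b .$$

Take $s=1$ if $z_0=\bar b$, and $s=\beta_p-1$ if $z_0=b_p$. The coefficient of $z_0$ is then $1$, and the other four lie in $[1/2,28]$. So the leaf is active.

Finally, $4\log8/\log(16/15)<129$, which gives $8^qN\le CN^{130}$. $\square$

## 5 Regret analysis

### 5.1 Lower bounds for policy iteration

In Sections 5.1 and 5.2, $d=4$ and $K$ is the absolute constant of Lemma 3. The results extend to $d>4$ by adding coordinates on which nothing depends.

**Theorem 1 (Arbitrarily slow policy iteration).** *For every $N\ge4$, there are a number $\rho\ge N^{-130}/C$ and an instance with actions $0,\dots,N-1$ and $r_j\le r_0=0$, such that policy iteration started from action $N-1$ satisfies*

$$\Delta(\xi_k)=\rho\,(N-1-k)^+\qquad\text{for all }k\ge0 .$$

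*This holds under every tie-breaking rule. All iterates are regular, and $\partial_tV^{\xi_k}$ and the entries of $\nabla^2V^{\xi_k}$ are bounded by $1$.*

**Proof:** Apply Lemma 1 to the laminate of Lemma 3, with $I=(0,1)$. Put $R_j^\ell=0$ at passive leaves, and let $(R_j^\ell)$ be the slow family at active leaves. On $\Omega_\ell$, define $a_j(t,x)$ by the following equation in $\mathcal V$:

$$\partial_tU+\sum_{i=1}^4a_{j,i}\,\partial_{ii}U=R_j^\ell-R_j^\ell(0).$$

The spatial entries of each leaf form a basis, and there are finitely many leaves. For small $\delta$, the solution is therefore unique, is smooth on $\Omega_\ell$, and lies in $[1/K,K]^4$.

Set $r_j=\rho R_j^\ell(0)$ on $\Omega_\ell$. Let $V_n(t,x)$ be $\rho$ times the $n$th term of the sequence $U(t,x)$. Then

$$H_j[V_n]=\rho\,R_j^\ell(n)\qquad\text{on }\Omega_\ell. \tag{6}$$

Since $R_n^\ell(n)=0$, the function $V_n$ is the value of the constant feedback $n$, and $V_n(0,\cdot)=-\rho n$.

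Choose $\rho=N^{-130}/C$ small enough that the stated derivatives of $V_n$, and also $r_n=-L_{a_n}V_n$, are bounded by $1$. Definition 2 at $n=0$ gives $r_j\le r_0=0$, so $\sup J=0$.

On passive sets, all actions have the same data. On active sets, (6) shows that the only greedy action at $V_n$ is $(n-1)^+$. The successive values are therefore $V_{N-1},V_{N-2},\dots,V_0$. $\square$

These values are constant in space at both ends of the time interval. The instances can therefore be concatenated without interacting.

**Theorem 2 (A single instance without linear convergence).** *There are an instance and an initial feedback for which all iterates of policy iteration are regular and*

$$\Delta(\xi_k)\ge\frac1{C\,(k+1)^{130}}\qquad\text{for all }k\ge0 .$$

**Proof:** For $i\ge2$, perform the preceding construction with $N=2^i$ on the interval $I_i=(1-2^{2-i},\,1-2^{1-i})$, with scale $\rho_i$. Start from action $2^i-1$ on $I_i$.

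For a given $k$, take on each $I_i$ the function $V_{(2^i-1-k)^+}$ of that interval, and add the constants contributed by all later intervals. The pieces join continuously and their derivatives are uniformly bounded, so the result lies in $W^{1,2}_\infty$.

Constants do not change advantages. By (6) and induction, this function is $V^{\xi_k}$. Hence

$$\Delta(\xi_k)=\sum_{i\ge2}2^{1-i}\rho_i\,(2^i-1-k)^+ .$$

The term with $2(k+2)\le2^i<4(k+2)$ gives the claim. $\square$

**Remark 1.** The same trajectories occur for the pointwise projected update $\xi\leftarrow\operatorname{proj}(\xi+\eta H[V^\xi])$ on the probability simplex. On the instance of Theorem 1, this update is greedy once $\eta$ times the smallest winning margin in (6) is at least $2$. Taking very large steps therefore does not give a uniform linear rate.

### 5.2 Smooth data

The coefficients above are smooth only on an open set of full measure. For each fixed $N$, they can be made smooth everywhere.

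**Theorem 3 (Smooth instances).** *For every $N\ge4$, there are an instance with $C^\infty$ data and a tolerance $\theta>0$ with the following property. Every sequence of regular feedbacks that starts from action $N-1$ and takes $\theta$-greedy steps satisfies*

$$|\Delta(\xi_k)-\rho\,(N-1-k)|\le\rho\qquad(0\le k\le N-2),$$

*with $\rho$ as in Theorem 1. Such sequences exist with every $\xi_k$ smooth.*

**Proof:** Start from the instance of Theorem 1 and put $\Omega=\bigcup_\ell\Omega_\ell$. Let $4\theta$ be the smallest winning margin in (6) over active leaves. Set $\delta'=\min\{\rho,\theta/(1+4K)\}$.

**Step 1: Stability of one evaluation.** For each compact $F\subset\Omega$, there is a compact $F'$ with $F\subset F'\subset\Omega$ and the following property. Suppose $V$ solves (1) for admissible data $(a,r)$ that equal $(a_n,r_n)$ on $F'$. Then

$$|V-V_n|\le\delta'\ \text{ on }\bar Q,\qquad\|DV-DV_n\|_\infty\le\delta'\ \text{ on }F .$$

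Indeed, $w=V-V_n$ satisfies $|L_aw|\le C\mathbf 1_{Q\setminus F'}$. Krylov's estimate gives $\sup|w|\le C|Q\setminus F'|^{1/5}$.

Require $F'$ to contain a fixed neighbourhood of $F$. There $L_{a_n}w=0$ with fixed smooth coefficients, so the interior estimate controls $Dw$ on $F$ by $\sup|w|$. Since $\Omega$ has full measure, enlarging $F'$ makes both errors as small as required, for all $n$ at once.

**Step 2: The instance.** Put $F_0=\emptyset$ and $F_n=(F_{n-1})'$. Choose a cutoff $\psi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $F_{N-1}$. The smooth data are $\psi a_j+(1-\psi)(1,1,1,1)$ and $\psi r_j$. The optimal value is still $0$.

Suppose $\xi_k$ has the data of action $n\ge1$ on $F_n$. By Step 1, $|J(\xi_k)+\rho n|\le\rho$, and on $F_{n-1}$ every advantage is within $\theta$ of (6). Thus $\xi_{k+1}$ has the data of action $n-1$ on $F_{n-1}$. Induction proves the bound.

A smooth feedback has continuous advantages, so a partition of unity gives a smooth $\theta$-greedy successor. $\square$

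### 5.3 A polynomial upper bound

The instances above satisfy $r_j\le r_0=0$. On this class, convergence cannot be slower than polynomial.

**Theorem 4 (Polynomial convergence).** *For all $d$ and $K$ there is $\alpha>0$ with the following property. If $r_j\le r_0=0$ and the iterates of policy iteration are regular, then $\Delta(\xi_k)\le Ck^{-\alpha}$ for $k\ge1$.*

**Proof:** Write $V=V^{\xi_k}$, $A=\max_jH_j[V]\ge0$ and $f=\min\{A,1\}$. The improvement $w=V^{\xi_{k+1}}-V$ satisfies $L_{a_{\xi_{k+1}}}w=-A\le-f$. Lemma 4 in Appendix A.2 gives

$$\Delta(\xi_k)-\Delta(\xi_{k+1})\ge\frac1C\Big(\int_Qf\Big)^p .$$

The function $u=-V$ satisfies both $L_{a_{\xi_k}}u\ge-1$ and $L_{a_0}u\ge-A$. Choosing between these two coefficients pointwise gives $L_au\ge-f$. Krylov's estimate then yields $\Delta(\xi_k)\le C(\int_Qf)^{1/(d+1)}$. Therefore

$$\Delta(\xi_{k+1})\le\Delta(\xi_k)-\Delta(\xi_k)^{p(d+1)}/C,$$

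and the claim follows with $\alpha=1/(p(d+1)-1)$. $\square$

### 5.4 Short gradient steps

Projected gradient ascent on a convex parameter set, with step at most $\eta$ and at most the inverse smoothness constant, gains at least $\|w_{k+1}-w_k\|^2/(2\eta)$ per step. This is the regime of Veeravalli et al. (2026, Lemma 6). If the parametrisation $w\mapsto\xi$ is $1$-Lipschitz into the supremum norm, it follows that

$$J(\xi_{k+1})-J(\xi_k)\ge\frac1{2\eta}\|\xi_{k+1}-\xi_k\|_\infty^2 . \tag{7}$$

With two actions, we identify $\xi$ with the weight of the second action.

**Theorem 5 (Lower bound for short steps).** *Let $d=1$, $1<\gamma<K$ and $\eta>0$. For arbitrarily small $\varepsilon$, there is a smooth two-action instance on which every regular sequence satisfying (7), with $\xi_0=0$, has $\Delta(\xi_k)\ge\varepsilon$ for all $k\le\varepsilon^{-\gamma}/(128\eta)$.*

**Proof:**

**Step 1: A staircase.** Take $\mathcal V=\mathbb R^2$, with components labelled $+$ and $-$ and with componentwise arithmetic. Fix $K'\in(\gamma,K)$ and a small $\theta>0$. Put

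$$b=(1/K',K'),\qquad R=\frac{1+\theta b}{1-\theta},\qquad v=R^{-q}/4 .$$

Split the root $(v,0)$ into $(v,v)$ and the leaf $(v,-v)$. Then repeat the following two splits $q$ times, giving each leaf weight $\theta$:

- split $(s,s)$ into $(Rs,s)$ and the leaf $(-bs,s)$;
- split $(Rs,s)$ into $(Rs,Rs)$ and the leaf $(Rs,-bs)$.

For small $\theta$, at each of these leaves each component satisfies $z_0+az_1=0$ for some $a\in(1/K,K)$. We also have $\log R_-/\log R_+>\gamma$, since this ratio tends to $K'$ as $\theta\to0$.

**Step 2: The instance.** Apply Lemma 1, and let $E$ be the set belonging to the final state, all of whose components equal $1/4$. Off $E$, choose $a_\pm$ so that $L_{a_\pm}U_\pm=0$. On $E$, take $a_\pm=1$. Then $f_\pm=L_{a_\pm}U_\pm$ vanishes off $E$ and lies in $[1/3,1]$ on $E$.

The two actions are $(a_-,-f_-)$ and $(a_+,f_+)$. Their values are $U_-$ and $-U_+$, so $J(0)=-v_-$ and $J(1)=v_+$.

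Smooth the data by a cutoff as in Theorem 3, and set $\varepsilon=v_+/2$. For large $q$ and a cutoff equal to $1$ on a sufficiently large set,

$$J(1)\ge\varepsilon,\qquad J(0)\ge-\varepsilon^\gamma,\qquad J(\xi)\le0\ \text{ whenever }\|\xi\|_\infty\le\tfrac14 .$$

The last inequality holds because $r_\xi\le0$ for such $\xi$.

**Step 3: Counting steps.** Lemma 4, applied to $-U_-$, gives $|E|\to0$ as $q\to\infty$. Krylov's estimate then gives $\sup|J|\to0$. For large $q$, inequality (7) therefore bounds every step by $1/8$.

If $J(\xi_k)>0$, there is thus some $l<k$ with $1/8<\|\xi_l\|_\infty\le1/4$. By Cauchy–Schwarz and (7),

$$\frac1{64}<2\eta l\,\big(J(\xi_l)-J(0)\big)\le2\eta l\,\varepsilon^\gamma .$$

Hence $J(\xi_k)\le0$ throughout the stated range. $\square$

## 6 Limitations

Our examples do not contradict the theorems of Veeravalli et al. (2026), which assume a PL condition. They show that this assumption cannot be replaced by rectangularity and ellipticity. The bounds concern particular algorithms from worst-case initial points, and they do not cover entropy regularisation at a fixed temperature.

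The adversary controls the cost rate as well as the diffusion. The Lipschitz constants of the smooth instances are not bounded uniformly, so linear rates that depend on those constants remain possible.

We have not optimised the exponent $130$ or the constant $K$, and the exponents in Theorems 2 and 4 do not match. We do not know whether Theorem 2 holds for $d\le3$ or for $K$ close to $1$.

## 7 Conclusion

With an uncertain diffusion, the worst-case cost of solving the inner problem by policy iteration is polynomial in $1/\varepsilon$. This holds with exact evaluation, a convex rectangular uncertainty set and uniformly elliptic noise in four dimensions. Short gradient steps also need polynomially many iterations, already in one dimension. Logarithmic bounds for either inner solver must use further structure.

## A Supporting lemmata

### A.1 Proof of Lemma 1

Start from $U=(t-t_1)v$. Every split is a succession of binary splits. It therefore suffices to realise one binary split, with an arbitrarily small additional error, on an open set $\Omega$ where $U$ is smooth.

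Let the children be $z'$ and $z''$, differing by $g=z_i'-z_i''$ in entry $i$. On $\Omega$, suppose that $DU$ equals $z''+s(t,x)(z'-z'')$ up to the error already incurred, where $s$ is smooth with values in $[0,1]$. Initially $s$ is constant. Fix a small $\delta_1>0$.

**One oscillation.** Cover nine tenths of $\Omega$ by finitely many disjoint cubes on which $s$ oscillates by less than $\delta_1/4$. We define a function $\psi(t,x,y)$, equal to zero outside these cubes.

If $s$ comes within $\delta_1/2$ of $\{0,1\}$ on a cube, put $\psi=0$ there. Otherwise let $s_0$ be a value of $s$ on the cube, and let $\psi$ be a cutoff times a smoothed $1$-periodic square wave in $y$. Choose the wave to have mean zero and levels $\delta_1/2-s_0$ and $1-\delta_1/2-s_0$.

Then $s+\psi\in[0,1]$. With sharp enough cutoffs and waves, $s+\psi$ is within $\delta_1$ of $\{0,1\}$ on three quarters of $\Omega\times[0,1]$.

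Let $\Psi_1,\Psi_2$ be the first and second periodic, mean-zero antiderivatives of $\psi$ in $y$. For a large integer $\nu$, add to $U$ the function

$$\nu^{-1}\Psi_1(t,x,\nu t)\,g\quad\text{if }i=0,\qquad\quad\nu^{-2}\Psi_2(t,x,\nu x_i)\,g\quad\text{if }i\ge1 .$$

This adds $\psi g+O(1/\nu)$ to entry $i$ of $DU$, with $y=\nu t$ or $y=\nu x_i$. It changes $U$, the other entries and the mixed derivatives by $O(1/\nu)$. For large $\nu$, the updated $s$ is within $\delta_1$ of $\{0,1\}$ on an open set of measure at least $|\Omega|/2$.

**Exhaustion.** Inside that set, choose finitely many disjoint closed cubes of total measure at least $|\Omega|/3$. Assign their interiors to the corresponding children. Repeat on the remaining open set, with summable errors.

The unassigned measure tends to zero, and each assigned cube is modified only finitely often. The functions converge uniformly, with uniformly bounded time derivatives and spatial Hessians. The limit is therefore in $W^{1,2}_\infty$ and is smooth on the assigned open sets. All perturbations are compactly supported, so the values at $t_0$ and $t_1$ are unchanged.

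Applying this construction along the finite tree, with sufficiently small errors, proves the lemma. $\square$

### A.2 A lower occupation estimate

Estimates of the following kind are due to Evans (1985) and Krylov (2012). We prove the periodic version by sliding paraboloids, in the manner of Mooney (2018).

**Lemma 4 (Lower occupation estimate).** *There is $p=p(d,K)\ge1$ with the following property. Let $u\in W^{1,2}_\infty$ satisfy $u(1,\cdot)=0$ and $L_au\le-f$, where $a\in[1/K,K]^d$ is measurable and $0\le f\le1$. Then*

$$m:=\int u(0,x)\,dx\ \ge\ \frac1C\Big(\int_Qf\Big)^p .$$

**Proof:** Let $Z$ be the block-diagonal matrix with blocks $\partial_tu$ and $\nabla^2u$. Let $\det^+$ equal the determinant on positive semidefinite matrices and zero elsewhere. We first show that

$$1-\frac ms\le\int_Q\det{}^+(I+Z/s)\qquad\text{for all }s>0. \tag{8}$$

For smooth $u$, put $g(t,y)=\min_x\{u(t,x)+\frac s2|x-y|^2\}$. Then $g(1,\cdot)=0$ and $g(0,\cdot)\le u(0,\cdot)$, so $\int_Q(1+\partial_tg/s)\ge1-m/s$.

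At a minimiser $x$ we have $y=x+\nabla u/s$ and $I+\nabla^2u/s\succeq0$. For almost every $(t,y)$, we also have $\partial_tg(t,y)=\partial_tu(t,x)$. The area formula gives (8). For general $u$, extend by zero to $t>1$, mollify forwards in time, and use dominated convergence.

Let $\Theta$ be the negative part of the smallest eigenvalue of $Z$. The differential inequality gives

$$f\le K(d+1)\Theta,\qquad\operatorname{Tr}Z\le K^2(d+1)\Theta .$$

With $M=e^{K^2(d+1)}$, it follows that $\det^+(I+Z/s)\le\mathbf 1_{\Theta\le s}(1+M\Theta/s)$.

Put $h(s)=\int_Q\min\{\Theta,s\}$, so that $h'(s)=|\{\Theta>s\}|$ almost everywhere. Then (8) becomes

$$(M+1)\,s\,h'(s)\le m+Mh(s).$$

Thus $(h(s)+m/M)\,s^{-M/(M+1)}$ is non-increasing.

If $0<m\le1$, comparing $s=m$ with $s=1$ and using $h(s)\le s$ gives $h(1)\le2m^{1/(M+1)}$. The case $m=0$ follows by letting $s\downarrow0$, and the case $m>1$ is immediate. Since $\int_Qf\le K(d+1)h(1)$, the lemma holds with $p=M+1$. $\square$
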